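# A Sharp Convergence Threshold for a Subgradient Projection Method in Quadratic Fractional Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lara, Marcavillaca and Thang proved, under a completeness assumption, the convergence of a subgradient projection method for strongly quasiconvex multiobjective problems. We study the method without that assumption when each objective is one ratio of a strongly convex quadratic function and a positive affine function, the weights are constant, and the strong subgradients are given by their explicit formula. We attach to the data a closed-form nonconvexity index $\theta$. If $\theta\le1$, the method with the usual diminishing stepsizes converges to an efficient point from every starting point. The constant $1$ is optimal. Given any $\theta_0>1$, problems with two objectives and $\theta\le\theta_0$, in high enough dimension, make a polynomial image of the iterates follow Euler's scheme for any prescribed continuous inward-pointing vector field on a cube, to any prescribed accuracy. This holds for an open set of starting points and all stepsizes bounded by one, and the iterates stay away from the weakly efficient set. On the same class, it is PSPACE-hard to decide whether the method converges to an efficient point from a given starting point.

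**KEYWORDS**

Multiobjective optimization; Quadratic fractional programming; Strong subdifferential; Monotone operators; Averaging; PSPACE-hardness.

## 1. Introduction

For $i=1,\dots,m$, let $A_i\in\mathbb R^{n\times n}$ be symmetric positive definite, $a_i,b_i\in\mathbb R^n$, $a_i^0,b_i^0\in\mathbb R$, and

$$h_i(x)=\frac{f_i(x)}{g_i(x)}=\frac{\frac12\langle A_ix,x\rangle+\langle a_i,x\rangle+a_i^0}{\langle b_i,x\rangle+b_i^0}.\tag{1.1}$$

Given $0<M_1<M_2$ and a nonempty closed convex set $K$ on which $M_1\le g_i\le M_2$ for all $i$, we consider

$$\min_{x\in K}H(x):=(h_1(x),\dots,h_m(x)).\tag{QFMOP}$$

A point $\overline x\in K$ is called:

(i) *weakly efficient* if no $x\in K$ satisfies $h_i(x)<h_i(\overline x)$ for all $i$;

(ii) *efficient* if no $x\in K$ satisfies $H(x)\le H(\overline x)$ and $H(x)\ne H(\overline x)$;

(iii) *ideal* if it minimizes every $h_i$ on $K$.

The weakly efficient points form a closed set $E_W(H,K)$.

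The ratios (1.1) are strongly quasiconvex in Polyak's sense [18]. For objectives with this property, Lara, Marcavillaca and Thang [13] combined the multiobjective subgradient scheme of [5,22] with the strong subdifferential of [10]. Quadratic fractional programming is their application. Their convergence theorem rests on a completeness assumption, called $(A2)$: the objective values of every sequence of non-efficient points have a common lower bound that is itself an objective value. If the objectives are continuous and the non-efficient points are dense in $K$, applying this to a dense sequence produces an ideal point. The theorem then does not cover conflicting objectives.

For one objective, convergence is known with strong subgradients [4] and with Clarke subgradients [11,17]. For several objectives, specially built functions are known to defeat conjugate gradient methods [16] and gradient methods for games [15]. These results do not tell us what the method of [13] does on the rigid class (1.1).

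In this paper, we answer that question for constant weights and for the strong subgradients computed in [13, Corollary 4.2]. Define

$$\Delta_i:=\langle A_i^{-1}b_i,b_i\rangle\big(\langle A_i^{-1}a_i,a_i\rangle-2a_i^0\big)-\big(b_i^0-\langle A_i^{-1}a_i,b_i\rangle\big)^2,\qquad \theta:=\max_{1\le i\le m}\frac{\Delta_i}{M_1^2}.\tag{1.2}$$

The ratio $h_i$ is convex on $\{g_i>0\}$ exactly when $\Delta_i\le0$, so we call $\theta$ the *nonconvexity index*. We prove the following.

- If $\theta\le1$, the method with the usual diminishing stepsizes converges to an efficient point, with no completeness assumption (Theorem 3.3).
- For every $\theta_0>1$, two objectives with $\theta\le\theta_0$ suffice, in high enough dimension, to simulate approximately any continuous inward-pointing vector field on a cube. For an open set of starting points and stepsizes at most one, the iterates stay away from $E_W(H,K)$ (Theorem 4.4). Nonconvergence already occurs in $\mathbb R^5$ (Corollary 4.5).
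- For every $\theta_0>1$, it is PSPACE-hard to decide whether the method converges to an efficient point, given a problem with two objectives and $\theta\le\theta_0$ and a starting point (Theorem 4.6). Unless $\mathrm P=\mathrm{PSPACE}$, therefore, $(A2)$ cannot be replaced by a necessary and sufficient condition that is checkable in polynomial time.

Several earlier ideas are related to ours. Debreu [6] showed that aggregate excess demand is essentially arbitrary when there are as many consumers as goods. Universality is known for learning in matrix games [1], and PSPACE-hardness for online gradient descent [3]. The closest construction we know is that of Fiedler and Poláčik [8]. They move eigenvalues of a symmetric operator to the imaginary axis by a rank-one perturbation and then choose the nonlinearity. We borrow this first step, but our adjustable nonlinearity is a single quadratic polynomial. We make it carry many equations at different frequencies, using classical averaging [19] and quadratic circuits in the spirit of [21]. The hardness proof uses Branicky's two-register simulation [2]. To our knowledge, the threshold $\theta=1$ and the results beyond it are new.

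Section 2 collects the tools. Section 3 states the method and proves convergence for $\theta\le1$. Section 4 contains the constructions and the hardness theorem, and Section 5 concludes.

## 2. Preliminaries and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2:=\langle Ax,x\rangle$ and $s_+:=\max\{s,0\}$. For a real or complex vector, $|\cdot|$ is the largest modulus of its coordinates.

A function $h$ is *strongly quasiconvex* on $K$ with modulus $\gamma>0$ if

$$h(ty+(1-t)x)\le\max\{h(x),h(y)\}-\tfrac\gamma2t(1-t)\|x-y\|^2,\quad\forall\,x,y\in K,\ t\in[0,1].$$

For $\beta>0$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(x)$ of [10] consists of the vectors $\xi$ such that, for all $y\in K$ and $t\in[0,1]$,

$$\max\{h(y),h(x)\}\ge h(x)+\frac t\beta\langle\xi,y-x\rangle+\frac t2\Big(\gamma-\frac t\beta-t\gamma\Big)\|y-x\|^2 .$$

For the ratios (1.1), put

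$$T_i(x):=A_ix+a_i-h_i(x)b_i=g_i(x)\nabla h_i(x).\tag{2.1}$$

**Lemma 2.1.** ([9, Corollary 4.1], [14, Proposition 4.2], [13, Corollary 4.2]) *The ratio $h_i$ is strongly quasiconvex on $K$ with modulus $\gamma_i=\lambda_{\min}(A_i)/M_2$, and $\frac{\beta}{M_2}T_i(x)\in\partial^K_{\beta,\gamma_i}h_i(x)$ for all $x\in K$ and $\beta>0$.*

Dinkelbach's function $f_i-h_i(x)g_i$ (see [7]) is quadratic, vanishes at $x$, and has gradient $T_i(x)$ there. Hence

$$g_i(y)\big(h_i(y)-h_i(x)\big)=\langle T_i(x),y-x\rangle+\tfrac12\|y-x\|_{A_i}^2,\quad\forall\,x,y\in K.\tag{2.2}$$

We also need a classical existence result.

**Lemma 2.2.** ([12, Chapter I, Section 4]) *Let $T:K\to\mathbb R^n$ be continuous. Suppose that, for some $y\in K$, $\langle T(x)-T(y),x-y\rangle/\|x-y\|\to+\infty$ as $\|x\|\to+\infty$ in $K$. Then there is $\overline x\in K$ such that*

$$\langle T(\overline x),x-\overline x\rangle\ge0,\quad\forall\,x\in K.\tag{2.3}$$

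## 3. The Method up to the Threshold

### 3.1. The Algorithm

Fix positive weights $\lambda_1,\dots,\lambda_m$ with sum one, and set

$$T:=\sum_{i=1}^m\lambda_iT_i,\qquad N(x):=\max_{1\le i\le m}\|T_i(x)\|.$$

With the subgradients of Lemma 2.1, the factor $\beta/M_2$ cancels and [13, Algorithm 1] takes the following form.

**Algorithm 1**

**Step 0.** Choose $x^0\in K$ and put $k=0$.

**Step 1.** If $N(x^k)=0$, stop.

**Step 2.** With $\alpha_k>0$ and $\rho_k\in\,]0,1]$, set

$$x^{k+1}=(1-\rho_k)x^k+\rho_kP_K\Big(x^k-\alpha_k\frac{T(x^k)}{N(x^k)}\Big),\tag{3.1}$$

where $P_K$ is the projection onto $K$. Increase $k$ by one and return to Step 1.

We use the following conditions on the stepsizes:

- $(S1)$ $\sum_k\rho_k\alpha_k=+\infty$.
- $(S2)$ $\sum_k\rho_k\alpha_k^2<+\infty$.
- $(S3)$ $\alpha_k\le1$ for all $k$.

**Remark 1.** (i) Conditions $(S1)$ and $(S2)$ are assumed in [13], and the stepsizes of its experiments satisfy all three.

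(ii) Let $c>0$. Replacing $H$ by $H(c\,\cdot)$ and $K$ by $K/c$ does not change $\theta$. After this dilation, a step with stepsize $\alpha$ corresponds to a step with stepsize $c\alpha$ for the original problem. Thus, for bounded stepsizes, $(S3)$ only fixes the unit of length.

### 3.2. Convergence Analysis

**Lemma 3.1.** *(a) Every solution of (2.3) is efficient.*

*(b) If $x\in E_W(H,K)\cap\operatorname{int}K$, then some convex combination of $T_1(x),\dots,T_m(x)$ vanishes.*

**Proof.** (a): If $x\in K\setminus\{\overline x\}$ and $H(x)\le H(\overline x)$, then (2.2) gives $\langle T_i(\overline x),x-\overline x\rangle<0$ for all $i$. This contradicts (2.3).

(b): Otherwise, separation yields $v$ with $\langle T_i(x),v\rangle<0$ for all $i$. By (2.1), a short move along $v$ decreases every objective. □

The next estimate is where the threshold appears.

**Proposition 3.2.** *If $\theta\le1$, there is $c>0$ such that*

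$$\langle T(x)-T(y),x-y\rangle\ge c\min\{\|x-y\|^2,\|x-y\|^3\},\quad\forall\,x,y\in K.\tag{3.2}$$

*If $\theta<1$, the right-hand side can be replaced by $c\|x-y\|^2$.*

**Proof.** It suffices to treat one ratio, so we drop the index $i$. Adding (2.2) to its version with $x$ and $y$ exchanged gives

$$\langle T(x)-T(y),x-y\rangle=\|x-y\|_A^2-\big(g(x)-g(y)\big)\big(h(x)-h(y)\big).\tag{3.3}$$

This settles the case $b=0$.

Let $b\neq0$ and $\sigma:=\langle A^{-1}b,b\rangle$, and let $p$ minimize $f$ on $\{g=0\}$. Then $\nabla f(p)=\ell b$ for some $\ell\in\mathbb R$, and

$$f(p)=f(-A^{-1}a)+\frac{g(-A^{-1}a)^2}{2\sigma}=-\frac{\Delta}{2\sigma}.$$

Write $x=p+\frac s\sigma A^{-1}b+u$ and $y=p+\frac t\sigma A^{-1}b+v$, where $s=g(x)$, $t=g(y)$ and $u,v\perp b$. Then

$$h(x)=\ell+\frac1{2\sigma}\Big(s-\frac\Delta s\Big)+\frac{\|u\|_A^2}{2s},\qquad\|x-y\|_A^2=\frac{(s-t)^2}\sigma+\|u-v\|_A^2.\tag{3.4}$$

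Moreover,

$$(s-t)\Big(\frac{\|u\|_A^2}s-\frac{\|v\|_A^2}t\Big)=\|u-v\|_A^2-\frac{\|tu-sv\|_A^2}{st}\le\|u-v\|_A^2 .$$

Substituting in (3.3), we obtain

$$\langle T(x)-T(y),x-y\rangle\ge\frac12\|u-v\|_A^2+\frac{(s-t)^2}{2\sigma}\Big(1-\frac\Delta{st}\Big).\tag{3.5}$$

If $\theta<1$, the right-hand side is at least $\frac12(1-\theta_+)\|x-y\|_A^2$.

If $\theta\le1$, then $st\ge M_1(M_1+|s-t|)$ gives

$$1-\frac{\Delta}{st}\ge\frac{|s-t|}{M_1+|s-t|}.$$

One of the two summands of $\|x-y\|_A^2$ in (3.4) is at least half of the total. The corresponding term of (3.5) yields (3.2). □

Formula (3.4) also shows that $h$ is convex on $\{g>0\}$ if and only if $\Delta\le0$. The following theorem thus includes nonconvex objectives. Given Proposition 3.2, its proof is the standard quasi-Fejér argument.

**Theorem 3.3.** *Suppose that $\theta\le1$ and that $(S1)$ and $(S2)$ hold. Then (2.3) has a unique solution $\overline x$, this point is efficient, and for every $x^0\in K$ Algorithm 1 either stops at $\overline x$ or converges to it.*

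**Proof.** Existence and uniqueness follow from Lemma 2.2 and (3.2), and efficiency from Lemma 3.1. If the algorithm stops at $x^k$, then $T(x^k)=0$ and $x^k=\overline x$.

Otherwise, put $r_k:=\|x^k-\overline x\|$. The projection is nonexpansive, the squared norm is convex and $\|T\|\le N$. Together with (2.3) and (3.2), these facts give

$$r_{k+1}^2\le r_k^2-\frac{2c\rho_k\alpha_k}{N(x^k)}\min\{r_k^2,r_k^3\}+\rho_k\alpha_k^2 .$$

By $(S2)$, the sequence $\{r_k\}_k$ converges, so $\{N(x^k)\}_k$ is bounded. Summation then gives $\sum_k\rho_k\alpha_k\min\{r_k^2,r_k^3\}<+\infty$. By $(S1)$, the limit of $r_k$ is zero. □

## 4. The Method beyond the Threshold

Throughout this section, $m=2$ and $\lambda_1=\lambda_2=\frac12$. We denote by $x^+$ the result of one step (3.1) from $x$ with parameters $\rho,\alpha\in\,]0,1]$. In all the problems we construct, $K=\{x:M_1\le g_i(x)\le M_2,\ i=1,2\}$, as in [13].

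### 4.1. Resonant Quadratic Systems

**Definition 4.1.** Let $\mathcal A$ be a nonempty finite set and let $\omega_\nu$, $\nu\in\mathcal A$, be distinct positive integers. For $z\in\mathbb C^{\mathcal A}$, set $(\mathcal R_\phi z)_\nu:=e^{\mathrm i\omega_\nu\phi}z_\nu$. A *resonant system* is a map $Q:\mathbb C^{\mathcal A}\to\mathbb C^{\mathcal A}$ whose components are polynomials of degree at most two in $z,\overline z$, with real coefficients, such that $Q\circ\mathcal R_\phi=\mathcal R_\phi\circ Q$ for all $\phi\in\mathbb R$.

Such a map satisfies $Q(0)=0$. We show that Algorithm 1 can follow any resonant system, up to rotations.

**Proposition 4.2.** *Let $Q$ be a resonant system, $\theta_0>1$, $0<\kappa<1$ and $n=2\operatorname{card}\mathcal A+1$. There exist a problem (QFMOP) in $\mathbb R^n$ with $\theta\le\theta_0$ and $M_2/M_1\le1+\kappa$, a compact set $X\subseteq\operatorname{int}K$, a number $\tau_*\in\,]0,\kappa]$, and a polynomial map $Z=(z,\zeta):\mathbb R^n\to\mathbb C^{\mathcal A}\times\mathbb R$ of degree at most two, such that $|z|\le2$ and $|\zeta|\le\kappa$ on $X$ and the following assertions hold.*

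*(a) Let $x\in X$ and $\tau:=\tau_*\rho\alpha$. Then $N(x)>0$, the projection in (3.1) is inactive, and for some $\phi$ and $r$,*

$$z(x^+)=\mathcal R_\phi\big(z(x)+\tau Q(z(x))+\tau r\big),\qquad|r|\le\kappa|Z(x)|,\tag{4.1}$$

$$|\zeta(x^+)|\le(1-\tau)|\zeta(x)|+\tau\kappa|Z(x)|.\tag{4.2}$$

*If $|z(x^+)|\le2$, then $x^+\in X$.*

*(b) Every $x\in X\cap E_W(H,K)$ satisfies $|z(x)|\le\kappa$. The origin is efficient, and every sequence in $X$ along which $Z\to0$ converges to it.*

*(c) If $|z^0|\le1$, then $z(x)=z^0$ for some $x\in\operatorname{int}X$.*

*(d) If $\kappa$, $\theta_0$ and the coefficients of $Q$ are rational, the problem has rational data computable in time polynomial in the binary length of these numbers and of the $\omega_\nu$. For rational $z^0$ with $|z^0|\le1$, one can also compute in polynomial time a rational $x\in X$ with $|z(x)-z^0|\le\kappa$.*

**Proof.** *Step 1: the linear part.* Let $\overline\omega:=\max_\nu\omega_\nu$ and $\Sigma:=\{-1\}\cup\{\pm\mathrm i\omega_\nu:\nu\in\mathcal A\}$, a set with $n$ elements. For an integer $t\ge n(n+\overline\omega)$, put

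$$D=\operatorname{diag}(D_1,\dots,D_n):=\operatorname{diag}(t^2,2,3,\dots,n),\qquad b:=(t,1/t,\dots,1/t).$$

In this step, subscripts on $a$ and $b$ denote coordinates. Define $a\in\mathbb R^n$ by the partial fraction expansion

$$\frac{\prod_{\mu\in\Sigma}(s-\mu)}{\prod_{l=1}^n(s+D_l)}=1-\sum_{l=1}^n\frac{a_lb_l}{s+D_l}.\tag{4.3}$$

Computing residues, we find

$$\frac{a_1}t=\frac{\prod_{\mu\in\Sigma}(1+\mu/t^2)}{\prod_{l=2}^n(1-l/t^2)},\qquad|a_l|\le\frac{t\,(n+\overline\omega)^n}{t^2-n}\quad(l\ge2).$$

Thus $a\ne0$, and both $D^{-1/2}a$ and $D^{-1/2}b$ lie within $Cn(n+\overline\omega)^n/t$ of $(1,0,\dots,0)$, with $C$ an absolute constant. Consequently,

$$\Delta_0:=\langle D^{-1}b,b\rangle\langle D^{-1}a,a\rangle-\big(1-\langle D^{-1}a,b\rangle\big)^2$$

tends to $1$ as $t\to+\infty$. We fix $t$ of order $n(n+\overline\omega)^n/\min\{1,\theta_0-1\}$ such that $\Delta_0\le(1+\theta_0)/2$.

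For $\mu\in\Sigma$, let $\ell_\mu:=(\mu I+D)^{-1}a$. Evaluating (4.3) at $\mu$ gives $\ell_\mu^\top b=1$, and hence $\ell_\mu^\top(ba^\top-D)=\mu\ell_\mu^\top$. These $n$ eigenvectors have distinct eigenvalues, and $\ell_{\overline\mu}=\overline{\ell_\mu}$.

Index the last coordinate of $\mathbb C^{\mathcal A}\times\mathbb R$ by $*$, and put $\mu_\nu:=\mathrm i\omega_\nu$ and $\mu_*:=-1$. Then

$$Wx:=(\ell_{\mu_j}^\top x)_{j\in\mathcal A\cup\{*\}}$$

is a real linear isomorphism from $\mathbb R^n$ onto $\mathbb C^{\mathcal A}\times\mathbb R$. With $\Lambda:=\operatorname{diag}(\mu_j)$ and $\mathbf 1:=(1,\dots,1)$, we have

$$W(ba^\top-D)=\Lambda W,\qquad Wb=\mathbf 1,\qquad(Wa)_*=\sum_{l=1}^n\frac{a_l^2}{D_l-1}\ge\frac{\|a\|^2}{t^2}.\tag{4.4}$$

*Step 2: the two objectives.* Let $q:=\sum_\nu(Q_\nu+\overline{Q_\nu})$. We regard $q$ and $Q$ as functions on $\mathbb C^{\mathcal A}\times\mathbb R$ that do not depend on the last coordinate. For a small $\eta>0$, set

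$$w:=\eta^{-2}Wx,\qquad P(x):=\tfrac12\langle Dx,x\rangle,\qquad L(x):=\langle a,x\rangle+\eta^5q(w),$$

$$h_\pm(x):=\frac{P(x)\pm L(x)}{1\pm\langle b,x\rangle},\qquad M_1:=1-\eta,\qquad M_2:=1+\eta.\tag{4.5}$$

Then $K=\{x:|\langle b,x\rangle|\le\eta\}$. The final problem is the dilation of (4.5) with $c=\eta^5$. By Remark 1(ii), it suffices to analyze (4.5) with stepsize $\eta^5\alpha$.

All the estimates $O(\cdot)$ below are uniform for $|w|\le3$ and $\rho,\alpha\in\,]0,1]$. Their constants are bounded by a fixed polynomial in

$$n,\quad t,\quad\overline\omega,\quad\|a\|,\quad\|a\|^{-1},\quad\|W\|,\quad\|W^{-1}\|,\quad\text{and the largest modulus of a coefficient of }Q.\tag{4.6}$$

The numerators in (4.5) have Hessians $D+O(\eta)$, linear parts $\pm a+O(\eta^3)$, and no constant terms. Since $D\succeq I$, the Hessians are positive definite for small $\eta$, and both numbers $\Delta_i$ equal $\Delta_0+O(\eta)$. Hence $\theta\le\theta_0$ and $M_2/M_1\le1+\kappa$ for small $\eta$.

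We have $T_\pm=Dx\pm\nabla L(x)\mp h_\pm(x)b$. With $s:=\langle b,x\rangle$, their average satisfies

$$-T(x)=-Dx+\frac{h_+-h_-}2\,b=-Dx+\Big(L+\frac{s(sL-P)}{1-s^2}\Big)b.$$

Here $s=O(\eta^2|w|)$, $L=O(\eta^2)$ and $P=O(\eta^4)$. Using (4.4), we obtain

$$-\eta^{-2}WT(x)=\Lambda w+\eta^3q(w)\mathbf 1+O(\eta^4|w|),\qquad T_\pm(x)=\pm a+O(\eta^2).\tag{4.7}$$

In particular, $N(x)=\|a\|+O(\eta^2)>0$. Both $x$ and the point to be projected have norm $O(\eta^2)$, so they lie in $\operatorname{int}K$. Therefore, with $\sigma:=\eta^8\rho\alpha/N(x)$,

$$w^+=w+\sigma\big(\eta^{-3}\Lambda w+q(w)\mathbf 1+O(\eta|w|)\big).\tag{4.8}$$

*Step 3: separating the frequencies.* Every coordinate in (4.8) receives the same forcing $q$. We now change variables so that coordinate $\nu$ retains only $Q_\nu$. For $j\in\mathcal A\cup\{*\}$, let

$$S_j(w):=\sum_{\nu\in\mathcal A\setminus\{j\}}\frac{Q_\nu(w)}{\mu_j-\mathrm i\omega_\nu}+\sum_{\nu\in\mathcal A}\frac{\overline{Q_\nu(w)}}{\mu_j+\mathrm i\omega_\nu},\qquad Z=(z,\zeta):=w+\eta^3S(w).$$

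All the denominators have modulus at least one, $S_*$ is real, and

$$Z=w+O(\eta^3|w|).\tag{4.9}$$

Differentiating $Q\circ\mathcal R_\phi=\mathcal R_\phi\circ Q$ at $\phi=0$ gives $Q_\nu'(w)[\Lambda w]=\mathrm i\omega_\nu Q_\nu(w)$, where the prime is the real differential. With $Q_*:=0$, it follows term by term that

$$S_j'(w)[\Lambda w]=\mu_jS_j(w)-q(w)+Q_j(w).$$

Now expand $Z$ along the step (4.8). The quadratic remainder is $O(\eta^3|w^+-w|^2)=\sigma O(\eta^5|w|)$, so

$$Z_j^+=(1+\sigma\eta^{-3}\mu_j)Z_j+\sigma Q_j(z)+\sigma O(\eta|w|).\tag{4.10}$$

Set $\phi:=\sigma\eta^{-3}$ and $\tau_*:=\eta^8/\|a\|$. Then $\phi=O(\eta^5)$, $\phi^2=\sigma O(\eta^2)$ and $\sigma=\tau(1+O(\eta^2))$. Since $1+\mathrm i\omega_\nu\phi=e^{\mathrm i\omega_\nu\phi}+O(\phi^2)$, relation (4.10) becomes

$$z^+=\mathcal R_\phi\big(z+\tau Q(z)+\tau O(\eta|w|)\big),\qquad\zeta^+=(1-\phi)\zeta+\phi\,O(\eta^4|w|).\tag{4.11}$$

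*Step 4: the four assertions.* Define $X:=\{x:|w|\le3,\ |z|\le2,\ |\zeta|\le\eta\}$, with $\eta$ small.

(a): Since $\tau\le\phi\le1$, relations (4.1) and (4.2) follow from (4.9) and (4.11). The second identity in (4.11) also gives $|\zeta^+|\le\eta$. For $x\in X$ we have $|w|\le2+O(\eta^3)$, and so $|w^+|<3$. Thus $x^+\in X$ as soon as $|z^+|\le2$.

(b): Let $x\in X$ be weakly efficient. By Lemma 3.1(b), $T(x)$ is a multiple of $T_+(x)-T_-(x)$. By (4.7), there is $\chi\in\mathbb R$ with

$$\Lambda w+O(\eta^3)=\chi\big(Wa+O(\eta^2)\big).$$

Since $w_*=O(\eta)$, the last coordinate and (4.4) give $\chi=O(\eta)$. Then $|w|\le|\Lambda w|=O(\eta)$, so $|z|\le\kappa$. The origin is efficient because $T(0)=0$. The claim about sequences follows from (4.9).

(c): The map $w\mapsto(z^0,0)-\eta^3S(w)$ sends $\{|w|\le2\}$ into itself. At a Brouwer fixed point we have $Z=(z^0,0)$, and all the inequalities defining $X$ are strict.

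(d): The integer $t$ has polynomially many digits. The vectors $a,b$ and the real matrices of $W$ and $W^{-1}$ are rational and computable in polynomial time. Each requirement on $\eta$ above follows from an inequality $C\eta\le\min\{\kappa,\theta_0-1\}$, with $C$ a fixed polynomial in the quantities (4.6). So we may take $\eta$ to be the reciprocal of an integer with polynomially many digits. For the starting point, take $w=(z^0,0)$ and use (4.9). □

### 4.2. Arbitrary Vector Fields

To go beyond quadratic systems, we store each monomial $v^\nu$ in its own coordinate $z_\nu$. A term $v_j|v^\nu|^2$ of any degree is then the quadratic expression $z_{\nu+e_j}\overline{z_\nu}$. Here $\nu\in\mathbb N_0^d$ is a multi-index, $\deg\nu:=\sum_j\nu_j$, and $e_j$ is the $j$th unit multi-index.

**Proposition 4.3.** *Let $p\ge2$ and let $G_j(y)=2\sum_{\deg\nu<p}c_{j\nu}y^\nu$, $j=1,\dots,d$, be real polynomials. Let*

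$$\Gamma\ge1+4\max_j\sum_\nu|c_{j\nu}|,\qquad0<\varepsilon\le(40\Gamma)^{-2},\qquad\theta_0>1.$$

*There exist a problem (QFMOP) in dimension $n=2\binom{d+p}{p}-1$ with $\theta\le\theta_0$ and $M_2/M_1\le1+\varepsilon$, a compact set $X_0\subseteq\operatorname{int}K$, a number $\tau_*\in\,]0,\varepsilon]$, and a polynomial map $\Pi:\mathbb R^n\to\mathbb R^d_+$ of degree at most four with $\Pi(X_0)\subseteq[0,1]^d$, such that the following assertions hold.*

*(a) For $x\in X_0$, the step (3.1) is defined and its projection is inactive. With $y=\Pi(x)$, $y^+=\Pi(x^+)$ and $\tau=\tau_*\rho\alpha$,*

$$|y_j^+-y_j-\tau y_jG_j(y)|\le\varepsilon\tau,\qquad j=1,\dots,d.\tag{4.12}$$

*If $y^+\in[0,1]^d$, then $x^+\in X_0$.*

*(b) Every $x\in X_0\cap E_W(H,K)$ satisfies $|\Pi(x)|\le\varepsilon$.*

*(c) $[0,1[^d\subseteq\Pi(\operatorname{int}X_0)$.*

*(d) Suppose that $G_j(0)\le-\frac12$ for all $j$ and that $(S1)$ and $(S3)$ hold. If some iterate $x^k\in X_0$ satisfies $|\Pi(x^k)|\le3\varepsilon$, then the iterates converge to an efficient point.*

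**Proof.** Let $\mathcal A:=\{\nu:1\le\deg\nu\le p\}$ and $\omega_\nu:=\sum_j\nu_j(p+1)^{j-1}$. These frequencies are distinct and additive in $\nu$. Put

$$R:=12\Gamma^2p^2/\varepsilon,\qquad\kappa:=1/(4R),\qquad v_j:=z_{e_j},\qquad z_0:=1.$$

For each $\nu$ of degree at least two, fix a decomposition $\nu=\nu'+e_j$ and set $B_\nu:=z_\nu-z_{\nu'}v_j$. Then

$$Q_{e_j}:=\sum_{\deg\nu<p}c_{j\nu}\,z_{\nu+e_j}\overline{z_\nu},\qquad Q_\nu:=-RB_\nu\quad(\deg\nu\ge2)$$

is a resonant system. Apply Proposition 4.2, and define $\Pi_j:=|v_j|^2$ and

$$X_0:=\{x\in X:\ |v|\le1,\ \ R|B_\nu|\le3\Gamma\deg\nu\ \text{ whenever }\deg\nu\ge2\}.$$

We have $z_\nu-v^\nu=B_\nu+v_j(z_{\nu'}-v^{\nu'})$. By induction on the degree, the two bounds displayed in the definition of $X_0$ therefore imply

$$|z_\nu-v^\nu|\le\frac{3\Gamma p^2}R=\frac\varepsilon{4\Gamma},\quad\text{and in particular }|z|\le2.\tag{4.13}$$

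Hence, on $X_0$,

$$|Q_{e_j}|\le\Gamma,\qquad|Q_\nu|\le3\Gamma\deg\nu,\qquad\big|Q_{e_j}-\tfrac12v_jG_j(y)\big|\le\varepsilon/4.\tag{4.14}$$

(a): The numbers $|v_j|$ and $|B_\nu|$ are invariant under $\mathcal R_\phi$, so we may disregard the rotation in (4.1). Since $|r|\le2\kappa$ and $\tau\le\kappa$, expanding $|v_j+\tau Q_{e_j}+\tau r_{e_j}|^2$ gives

$$|y_j^+-y_j-\tau y_jG_j(y)|\le\tau\big(\varepsilon/2+4\kappa+\kappa(\Gamma+1)^2\big)\le\varepsilon\tau.$$

Next, expanding $B_\nu^+$ and using (4.14) and $\tau R\le1$, we get

$$\begin{aligned}|B_\nu^+|&\le(1-\tau R)|B_\nu|+\tau\big(|Q_{\nu'}|+2|Q_{e_j}|+8\kappa+\kappa(3\Gamma p+1)^2\big)\\&\le(1-\tau R)|B_\nu|+\tau\big(3\Gamma(\deg\nu-1)+2\Gamma+1\big).\end{aligned}$$

Thus $R|B_\nu^+|\le3\Gamma\deg\nu$. If also $|v^+|\le1$, then $|z^+|\le2$ by (4.13). Hence $x^+\in X$, and therefore $x^+\in X_0$.

(b): This follows from Proposition 4.2(b).

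(c): Apply Proposition 4.2(c) to $z^0=(v^\nu)_\nu$ with $v_j=\sqrt{y_j}$. At this point $|v|<1$ and every $B_\nu$ vanishes.

(d): By (4.13), at the given iterate $|Z|\le2\sqrt\varepsilon\le1/(20\Gamma)$. Consider any $x\in X$ with $|Z|\le1/(20\Gamma)$. Since $c_{j0}\le-\frac14$, relations (4.1) and (4.2) give

$$\begin{aligned}|v_j^+|&\le\big(1-\tau/4+\tau\Gamma|Z|+\tau\kappa\big)|Z|,\\|z_\nu^+|&\le\big(1-\tau R+\tau R|Z|+\tau\kappa\big)|Z|\qquad(\deg\nu\ge2),\\|\zeta^+|&\le(1-\tau+\tau\kappa)|Z|.\end{aligned}$$

So $|Z^+|\le(1-\tau/8)|Z|$ and $x^+\in X$. By $(S1)$, $Z(x^k)\to0$, and Proposition 4.2(b) applies. □

We can now prove the universality theorem.

**Theorem 4.4.** *Let $V:[0,1]^d\to\mathbb R^d$ be continuous, with $V_j>0$ on the face $y_j=0$ and $V_j<0$ on the face $y_j=1$, for every $j$. Let $\theta_0>1$ and $\varepsilon>0$. Then, for some $n$, there exist*

- *a problem (QFMOP) in $\mathbb R^n$ with two objectives, $\theta\le\theta_0$ and $M_2/M_1\le1+\varepsilon$,*
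- *a compact set $U\subseteq\operatorname{int}K$ with nonempty interior, disjoint from $E_W(H,K)$,*
- *a number $\tau_*>0$ and a polynomial map $\Pi$ of degree at most four with $\Pi(U)=[0,1]^d$,*

*with the following property. For every $x^0\in U$ and all stepsizes satisfying $(S3)$, Algorithm 1 with equal weights remains in $U$, and the points $y^k:=\Pi(x^k)$ satisfy*

$$|y^{k+1}-y^k-\tau_kV(y^k)|\le\varepsilon\tau_k,\qquad\tau_k:=\tau_*\rho_k\alpha_k,\quad\forall\,k\ge0.\tag{4.15}$$

*If $(S1)$ also holds, then $\{x^k\}_k$ does not converge.*

**Proof.** After a homothety, which changes the accuracy by a factor of two, we may assume that the cube is $C=[\frac14,\frac34]^d$. Choose $0<\delta\le\min\{\varepsilon,\frac18\}$ such that $V_j\ge\delta$ when $y_j\le\frac14+\delta$, and $V_j\le-\delta$ when $y_j\ge\frac34-\delta$.

By the Weierstrass theorem, there are polynomials $G_j$ with $|y_jG_j-V_j|\le\delta/2$ on $C$. Apply Proposition 4.3 with an accuracy at most $\delta/(2+\max_C|V|)$, and set $U:=X_0\cap\Pi^{-1}(C)$. By parts (b) and (c), $U$ is disjoint from $E_W(H,K)$, has nonempty interior, and is mapped onto $C$.

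If $x^k\in U$, then (4.12) gives (4.15) with $\delta$ in place of $\varepsilon$. Each coordinate of $y^k$ moves by at most $\delta$, and it does not move toward a face that lies within distance $\delta$. Hence $y^{k+1}\in C$ and $x^{k+1}\in U$.

Finally, suppose that $x^k\to x\in U$. By Lemma 3.1(a), $T(x)\ne0$. Since the projection is inactive, $\langle T(x),x^{k+1}-x^k\rangle\le-c\rho_k\alpha_k$ for some $c>0$ and all large $k$. This is impossible under $(S1)$. □

**Corollary 4.5.** *Fix stepsizes satisfying $(S1)$–$(S3)$. Algorithm 1 reaches or converges to an efficient point for all problems with $\theta\le\theta_0$, all weights and all starting points if and only if $\theta_0\le1$. For each $\theta_0>1$ there is a counterexample with $m=2$ and $n=5$.*

**Proof.** Sufficiency is Theorem 3.3. For the converse, use the preceding proof with $d=1$ and $V(y)=y(\frac12-y)$ on $[\frac14,\frac34]$. We can take $G(y)=\frac12-y$ and $p=2$, which gives $n=5$. □

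**Remark 2.** (i) The distance from $U$ to $E_W(H,K)$ is positive, and a dilation makes it as large as desired. Under $(S2)$ we nevertheless have $\|x^{k+1}-x^k\|\to0$. So the stopping test used in the experiments of [13] is eventually passed on these problems.

(ii) The examples do not rely on $K$ being unbounded. The proofs are unchanged if $K$ is intersected with a sufficiently large ball.

### 4.3. The Complexity of Deciding Convergence

Below, Algorithm 1 is understood in exact arithmetic, and the dimension $n$ is part of the input.

**Theorem 4.6.** *Fix $\theta_0>1$. From a quantified Boolean formula one can compute, in polynomial time, a problem (QFMOP) with rational data, two objectives and $\theta\le\theta_0$, and a rational point $x^0\in K$, with the following property. For equal weights and all stepsizes satisfying $(S1)$ and $(S3)$:*

*(a) if the formula is true, then $\{x^k\}_k$ converges to an efficient point;*

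*(b) if the formula is false, then $\inf_k\operatorname{dist}(x^k,E_W(H,K))>0$.*

*In particular, distinguishing these two behaviors is PSPACE-hard.*

**Proof.** We may assume that $\theta_0$ is rational. Truth of quantified Boolean formulas is PSPACE-complete [20]. Fix a deterministic one-tape machine that decides it in polynomial space, accepts on its first cell, and stays fixed after halting.

Encode each tape cell, with the state of the head if it is there, by a fixed number of bits $\pm1$, and let the first bit signal acceptance. One step of the machine becomes a map $\Phi:\{\pm1\}^\ell\to\{\pm1\}^\ell$, where $\ell$ is polynomial in the length of the formula. Each component of $\Phi$ depends on a bounded number of bits. Let $u^0$ be the initial configuration. The first bit of $\Phi^l(u^0)$ is $-1$ for all $l$ if the formula is false, and $+1$ for all large $l$ if it is true. Extend $\Phi$ multilinearly to $[-1,1]^\ell$.

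*Step 1: a vector field that runs the machine.* Let $Y=(o,u,u',s)\in[-4,4]^d$, with $d=2\ell+3$. Here $o\in\mathbb R^2$ is a clock, $u,u'\in\mathbb R^\ell$ are registers, and $s$ is a switch. With $\operatorname{sat}(r):=\max\{-1,\min\{1,2r\}\}$ applied coordinatewise, define $V$ by

$$\begin{aligned}V_o&=(-o_2,o_1)+(1-\|o\|)o,&V_{u'}&=5(o_1)_+\big(\Phi(\operatorname{sat}u)-u'\big),\\V_s&=\min\{1-s,\,s-\tfrac12\}-2(u_1)_+,&V_u&=5(-o_1)_+\big(\operatorname{sat}u'-u\big).\end{aligned}$$

Put $\chi:=\min\{1,(1+s)_+\}$ and

$$\widehat G_j(Y):=\frac{\chi\,V_j(Y)}{\max\{Y_j+4,\,2\}}-(1-\chi)-(Y_j-2)_+ .$$

These continuous functions have the following properties:

(P1) $(Y_j+4)\widehat G_j=V_j$ when $s\ge0$ and $|Y|\le2$.

(P2) $\widehat G_j\le-1$ when $Y_j\ge3$, because $V_j\le0$ there.

(P3) $\widehat G_s\le-\frac18$ when $s\le0$, and $\widehat G_j\le-1$ for all $j$ when $s\le-1$.

*Step 2: the problem.* Write $Y_j=8y_j-4$. Up to renaming variables, each $\widehat G_j$ belongs to a fixed finite list of functions of boundedly many variables. Approximate each function in this list, once and for all, within $10^{-3}$ by a rational polynomial in $y$. We obtain polynomials $G_j$ for which $p$ and $\Gamma$ in Proposition 4.3 can be taken to be integers independent of the formula.

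Apply that proposition with a fixed rational $\varepsilon$ so small that also $8\varepsilon(1+\Gamma^2p)\le10^{-3}$. Then $R$ and $\kappa$ are constants, $\operatorname{card}\mathcal A\le(d+1)^p$, and the frequencies have $O(d)$ digits. By Proposition 4.2(d), the problem is computable in polynomial time.

Choose rational $v_j\in[0,0.8]$ such that $(8v_j^2-4)_j$ is within $10^{-3}$ of

$$o=(1,0),\qquad u=u^0,\qquad u'=\Phi(u^0),\qquad s=1.\tag{4.16}$$

Proposition 4.2(d), applied to $z^0=(v^\nu)_\nu$, gives a rational point $x^0\in X$. It satisfies $R|B_\nu|\le4R\kappa=1$, so it lies in $X_0$. Its vector $Y$ is within $0.01$ of (4.16).

By (4.12), each step changes $y$ by at most $\tau\Gamma\le\varepsilon\Gamma<\frac18$. By (P2), a coordinate $y_j\ge\frac78$ does not increase. Hence all the iterates remain in $X_0$.

Let $Y(t)$, $t\ge0$, be the polygon that passes through the vector $Y$ of $x^k$ at time $\tau_*\sum_{l<k}\rho_l\alpha_l$. The field $(y_jG_j)_j$ is $\Gamma p$-Lipschitz for $|\cdot|$ on $[0,1]^d$. Therefore, outside the vertices,

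$$|\dot Y_j-(Y_j+4)\widehat G_j(Y)|\le8\cdot10^{-3}+8\varepsilon(1+\Gamma^2p)\le0.01.\tag{4.17}$$

*Step 3: the computation.* Consider the initial time interval on which $s\ge0$ and $|Y|\le2$. There $|\dot Y-V(Y)|\le0.01$, by (P1). In polar coordinates, the radius and the angular speed of the clock stay in $[0.9,1.1]$. So each half-turn between consecutive zeros of $o_1$ lasts less than $4$, and $\int|o_1|\,dt>1$ over it.

During a half-turn, one register is idle and moves by at most $0.04$. If it starts within $0.1$ of a vector of bits, its saturation equals that vector throughout. The other register, say $r$, then has a constant target $\overline r\in\{\pm1\}^\ell$. If the half-turn starts at $t_0$, variation of constants gives

$$\Big|r(t)-\overline r-e^{-5\int_{t_0}^t|o_1|}\big(r(t_0)-\overline r\big)\Big|\le0.04.$$

Thus $r$ ends the half-turn within $3e^{-5}+0.04<0.1$ of its target. The same conclusion holds for the initial, incomplete half-turn, since $u'$ starts within $0.01$ of its target.

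By induction, $u$ passes successively near the configurations $\Phi^l(u^0)$. It always lies within $0.2$ of the segment joining the current configuration to the next, and so does $u'$. Also $s\le1.1$. Hence $|Y|\le1.2$, and the interval can end only when $s$ reaches $0$.

(b): If the formula is false, then $u_1\le-0.8$ throughout, so $s$ stays in $[0.9,1.1]$ and the interval never ends. The iterates remain in the compact set $\{x\in X_0:|\Pi(x)|\ge\frac14\}$. By Proposition 4.3(b), this set is disjoint from the closed set $E_W(H,K)$.

(a): Let the formula be true. If the interval never ended, we would eventually have $u_1\ge0.8$ and $\dot s\le-1$, which is impossible. So $s$ reaches $0$. By (P3) and (4.17), $\dot s\le-0.2$ whenever $-2\le s\le0$. Hence $s$ falls below $-1$ and stays there.

From then on, $G_j(y^k)\le-\frac12$ for all $j$. By (4.12), with $\tau_k=\tau_*\rho_k\alpha_k$,

$$y_j^{k+1}\le(1-\tau_k/2)\,y_j^k+\varepsilon\tau_k .$$

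By $(S1)$, eventually $|y^k|\le3\varepsilon$. Since $y=0$ corresponds to $s=-4$, we also have $G_j(0)\le-\frac12$. Proposition 4.3(d) completes the proof. □

## 5. Conclusions

For single quadratic fractional objectives, constant weights and the strong subgradients of [13, Corollary 4.2], the completeness assumption can be replaced by the explicit inequality $\theta\le1$. No larger constant works. Individual problems with $\theta>1$ may still behave well. However, arbitrarily close to the threshold, two objectives can approximately reproduce arbitrary dynamics away from the efficient set, and recognizing the convergent runs is PSPACE-hard.

The negative results apply also to the class of maxima of ratios studied in [13], since it contains ours. Theorem 3.3 does not cover such maxima. Our examples also depend on the subgradient formula: with $\nabla h_i$ in place of $g_i\nabla h_i$, the search direction would be the gradient of a weighted sum. We leave open which selections of strong subgradients guarantee convergence for maxima of ratios without a completeness assumption.
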